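# Weighted Sampling Is Universal for Covariance Matrix Estimation on Compressed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance matrices often have to be estimated from vectors that were compressed one at a time. Weighted sampling does this accurately when the vectors have small $\ell_1$-norm. We prove converses for every symmetric convex class of data. With polynomially many vectors and a polylogarithmic budget per vector, the minimax spectral error is governed, up to logarithmic factors and ordinary sampling error, by the smallest $\ell_1$-norm with which a dictionary can represent the class. For data-aware protocols, even interactive ones, the coefficients may be any function of the vector. For linear measurements, even adaptive ones, they must be a linear function. Consequently, looking at a vector before compressing it gains only logarithms for sparsity in one basis, but can gain a factor of nearly $\sqrt d$ for sparsity in two bases of $\mathbb R^d$. We also prove a square law. On every such class, whatever accuracy is attainable from $n$ vectors with $b$ bits each is attainable, up to an absolute constant, from $n^2$ vectors with $72b$ Gaussian measurements each. The square cannot be improved.

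## 1. Introduction

Principal component analysis, discriminant analysis and beamforming all start from a covariance matrix. When the columns of $X\in\mathbb R^{d\times n}$ are collected at remote sites, sending them to a fusion center may cost too much. Each vector is then reduced to a short message, and the center must recover $C=\frac1nXX^T$ from the messages.

Two families of methods exist. *Data-oblivious* methods take $m$ random linear measurements of each vector (Azizyan et al., 2015; Pourkamali-Anaraki & Becker, 2017). Their error bounds grow polynomially with $d$. The *data-aware* method of Chen et al. (2017) keeps $m$ entries, sampled according to their magnitudes. If $\|x_i\|_2\le\tau$ and $\|x_i\|_1\le\varphi\|x_i\|_2$, the leading term of its worst-case error is $\widetilde O(\tau^2\varphi/\sqrt{nm})$.

These are upper bounds for particular estimators. They do not say whether some structure other than a small $\ell_1$-norm could permit equally strong compression, or whether data-awareness is necessary. We address both questions for arbitrary symmetric convex classes.

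- First, we show that the accuracy of linear measurements is governed by the smallest $\varphi$ over all *linear* representations of the data. Any accurate linear measurement scheme, whatever its decoder, forces such a representation to exist.
- Second, we show that the accuracy of data-aware protocols is governed by the smallest $\varphi$ over all representations in a dictionary of limited size. Weighted sampling is therefore nearly optimal in both families.
- Third, we prove that $N$ Gaussian sketches of length $m\ge72b$ match every data-aware protocol with $n$ messages of $b$ bits once $m\sqrt N\ge nb$. No logarithmic factor is lost.
- Finally, we evaluate the parameters for sparsity in two bases. This separates the two families polynomially and shows that the square law is tight.

Section 2 discusses earlier work. Section 3 gives the method and the theorems, Section 4 applies them, and Section 5 concludes. The main proofs are in the appendix.

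## 2. Related Work

Azizyan et al. (2015) give upper and lower bounds for covariance estimation from random projections. Chen et al. (2017; 2020) introduce and develop the data-aware estimator, and Braverman et al. (2021) study entrywise sampling under numerical sparsity. Suresh et al. (2017) determine the communication cost of averaging vectors in a Euclidean ball. Each of these results concerns a particular class of data or of encoders.

Our upper bounds build on known ideas. Sampling atoms of a convex hull is Maurey's method (Pisier, 1981), used for compression by Gandikota et al. (2021). Linear sketches can perform $\ell_1$ sampling (Monemizadeh & Woodruff, 2010; Cohen et al., 2020), and our Lemma 2 is a variant of the recursive sketch of Braverman & Ostrovsky (2013). Our main contributions are the converses and the square law.

The closest structural results concern other tasks. Andoni et al. (2015) show that sketching a norm is equivalent to embedding it. Edmonds et al. (2020) characterize locally private linear queries by a factorization norm. Li et al. (2014) and Kallaugher & Price (2020) compare turnstile streaming with linear sketching. To our knowledge, no corresponding characterization has been published for separately compressed vectors with a fixed budget per vector.

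Our lower bounds use the van Trees inequality (Gill & Levit, 1995) in the manner of Barnes et al. (2020). One step combines a determinant-swapping argument (Bhaskara et al., 2023) with sample compression (Littlestone & Warmuth, 1986). The square law uses nearest-point decoding (Cohen et al., 2009) and minimum-distance selection (Yatracos, 1985).

## 3. Our Approach

### 3.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, and set $\Lambda=\log(3nd)$. The symbols $\lesssim,\gtrsim$ hide absolute constants, $\widetilde O,\widetilde\Theta$ hide powers of $\Lambda$, and $c_0$ is a sufficiently large absolute constant.

A *data class* is a compact convex set $K=-K\subset\mathbb R^d$ with nonempty interior. Let $\tau=\max_{x\in K}\|x\|$. The risk of a scheme with output $C_e$ is
$$\sup_{x_1,\dots,x_n\in K}\big(\mathbb E\|C_e-C\|^2\big)^{1/2}.$$
The data are arbitrary, and the expectation is over a random seed shared by all parties. We consider the infimum of the risk in three models.

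- $R_{\rm obl}(n,m)$: the center receives $m$ real linear measurements of each vector, chosen independently of the data.
- $R_{\rm ada}(n,m)$: the center makes at most $m$ linear queries to each vector, in any order, each depending on all earlier answers. Clearly $R_{\rm ada}\le R_{\rm obl}$.
- $R_{\rm bit}(n,b)$: site $i$ holds $x_i$ and writes at most $b$ bits on a public board. The board and seed determine who writes next. Each bit is any function of the board, the seed and the writer's vector.

A *dictionary* is a matrix $D$ whose columns $v_r\in\mathbb R^d$ have norm at most one. Define
$$\varphi_{\rm lin}(K)=\frac1\tau\inf_{D,A:\,DA=I}\ \max_{x\in K}\|Ax\|_1,\qquad
\varphi_{M}(K)=\frac1\tau\inf_{D\in\mathbb R^{d\times M}}\ \max_{x\in K}\ \min_{Dz=x}\|z\|_1 .$$
The first infimum allows any finite number of columns, and the second has $M\ge d$. Both parameters lie in $[1,\sqrt d]$. The quantity $\tau\varphi_{\rm lin}$ is the classical $L_1$-factorization norm of the identity from the space with unit ball $K$ to Euclidean space (see Gordon & Lewis, 1974).

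### 3.2. Method and Algorithm

Normalize $\tau=1$, and write $x=Dz$ with $\|z\|_1\le\Gamma$. The method uses two kinds of estimates of $x$.

A *draw* is a nearly unbiased estimate whose norm is at most a known number $\rho$. A data-aware site reports the vector $\Gamma\operatorname{sign}(z_r)v_r$ with probability $|z_r|/\Gamma$, and zero with the remaining probability. Here $\rho=\Gamma$. If $z=Ax$ is linear in $x$, Lemma 2 produces a draw from oblivious measurements.

A *rough estimate* is $g=s\xi$, where $\xi\sim\mathcal N(0,I)$ comes from the seed. An oblivious site sends $s=\langle\xi,x\rangle$. A data-aware site sends $s\in\{\pm\sqrt{\pi/2}\}$ with conditional mean $\sqrt{\pi/2}\,\|x\|\operatorname{sign}\langle\xi,x\rangle$. In both cases $\mathbb Eg=x$.

Draws have small total variance, but it may concentrate in a few directions. The center finds those directions and uses rough estimates there.

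> **Algorithm 1.** Weighted sampling in a dictionary.
>
> **Input:** number of draws $q$ and norm bound $\rho$. Set $V=\rho^2/q$.
>
> 1. For each $i$, obtain three averages $y_i,y_i',y_i''$ of $q$ draws and two rough estimates $g_i,g_i'$, all independent.
> 2. If $V\le1$, set $P=0$. Otherwise let $P$ project onto the leading $\min\{d,\lceil V\rceil\}$ eigenvectors of $\frac1n\sum_iy_i''y_i''^T$.
> 3. Set $\hat x_i=Pg_i+(I-P)y_i$ and $\hat x_i'=Pg_i'+(I-P)y_i'$.
> 4. Return $C_e=\frac1n\sum_i\hat x_i\hat x_i'^T$, or zero if this matrix has norm above 2.

### 3.3. Primary Provable Results

**Theorem 1 (linear measurements).** *Let $K$ be any data class and $1\le m\le d$.*

*(a) If $m\ge c_0\Lambda^3$, the oblivious version of Algorithm 1, with a suitable dictionary, gives*
$$R_{\rm obl}(n,m)\lesssim\Lambda^7\,\frac{\tau^2\varphi_{\rm lin}(K)}{\sqrt{nm}}.$$

*(b) For all $n$,*
$$R_{\rm ada}(n,m)+\frac{\tau^2}{\sqrt{nm}}\gtrsim\frac{\tau^2\varphi_{\rm lin}(K)}{\Lambda^3m\sqrt n+d}.$$

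**Theorem 2 (data-aware protocols).** *Let $K$ be any data class.*

*(a) If $M\ge d$ and $b\ge c_0\log(2M)$, the data-aware version of Algorithm 1, with a suitable dictionary, gives*
$$R_{\rm bit}(n,b)\lesssim\Lambda^3\tau^2\varphi_M(K)\sqrt{\frac{\log(2M)}{nb}}.$$

*(b) For all $n,b\ge1$ and $M=2^{b+2}d^3$,*
$$R_{\rm bit}(n,b)+\frac{\tau^2}{\sqrt n}\gtrsim\frac{\tau^2\varphi_M(K)}{\sqrt{n+d^3}}.$$

Combining the two parts of each theorem gives the universality statement.

**Corollary 1.** *Let $n\ge d^3$.*

*(i) If $c_0\Lambda^3\le m\le\min\{d,\Lambda^{O(1)}\}$, both $R_{\rm obl}+\tau^2/\sqrt n$ and $R_{\rm ada}+\tau^2/\sqrt n$ are $\widetilde\Theta(\tau^2\varphi_{\rm lin}(K)/\sqrt n)$.*

*(ii) For every $b$, Algorithm 1 with $O(b+\log d)$ bits per vector has risk $\widetilde O(R_{\rm bit}(n,b)+\tau^2/\sqrt n)$.*

**Remark 1.** Some additive term is needed in each lower bound, since for example $R_{\rm obl}=0$ when $m=d$. The term $\tau^2/\sqrt n$ is of the order of ordinary sampling error. For larger $m$, the two parts of Theorem 1 differ by $\widetilde O(\sqrt m)$ when $m\sqrt n\ge d$. We do not close this gap.

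**Remark 2.** The data of Chen et al. (2017) lie in $\{\|x\|\le\tau,\ \|x\|_1\le\tau\varphi\}$, where $D=A=I$ gives $\varphi_{\rm lin}\le\varphi$. Their worst-case rate is thus attainable obliviously, up to logarithms, with a nonlinear decoder.

The next theorem compares the two families at every sample size and has no additive term.

**Theorem 3 (square law).** *For every data class, if $m\ge72b$ and $m\sqrt N\ge nb$, then*
$$R_{\rm obl}(N,m)\lesssim R_{\rm bit}(n,b).$$
*Independent standard Gaussian measurements achieve this bound. In particular, $R_{\rm obl}(n^2,72b)\lesssim R_{\rm bit}(n,b)$.*

The main difficulty lies in Theorem 1(b). We need a noise distribution on an arbitrary class $K$ that no small set of measurements can avoid. Duality supplies a measure $\mu$ on $K$, and we add Gaussian combinations of $t$ samples from $\mu$ at every dyadic scale $t$. Seen through $m$ measurements, the noise at scale $t$ masks all but an $\widetilde O(m/t)$ fraction of $\mu$, at resolution about $1/t$. This $1/t$ tail is why the $\ell_1$-norm appears.

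### 3.4. Computational Complexity

Given $D$, and $A$ in the oblivious case, Algorithm 1 needs only linear programs and one eigendecomposition. By Lemma 1, the oblivious version needs at most $d^5+d$ dictionary columns. We do not give an efficient way to find an optimal dictionary. The encoder in Theorem 3 takes $O(md)$ time per vector and does not depend on $K$, but its decoder uses exhaustive search.

## 4. Case Studies

For an orthogonal matrix $U$, let $K_U$ be the convex hull of the columns of $\pm I$ and $\pm U$. Then $\tau=1$ and $\varphi_{2d}(K_U)=1$. By Lemma 3 with $V\le1$,
$$R_{\rm bit}(n,b)\lesssim\sqrt{\log(2d)/(nb)}\qquad\text{for }b\ge c_0\log(2d).\tag{1}$$

If $DA=I$ and $A$ has rows $a_r$, then $d=\sum_r\langle v_r,a_r\rangle\le\sum_r\|a_r\|$. Averaging $\|Ax\|_1$ over the $2d$ columns of $I$ and $U$ gives
$$\varphi_{\rm lin}(K_U)\ge\tfrac12\min_{\|a\|=1}\big(\|a\|_1+\|U^Ta\|_1\big).\tag{2}$$
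An uncertainty principle between the two bases therefore obstructs all linear measurement schemes.

*Table 1. The two parameters for sparsity in two bases.*

| Second basis | $\varphi_{2d}$ | $\varphi_{\rm lin}$ |
|---|---|---|
| $U=I$ | $1$ | $1$ |
| Walsh–Hadamard, $d=4^k$ | $1$ | $d^{1/4}$ |
| Kashin | $1$ | $\Theta(\sqrt d)$ |

For the second row, a unit vector satisfies $1\le\|U^Ta\|_1\|U^Ta\|_\infty\le\|U^Ta\|_1\|a\|_1/\sqrt d$, so (2) is at least $d^{1/4}$. Writing $U=H\otimes H$, the choice $D=A=H\otimes I$ attains this value. For the third row, Kashin's theorem (1977) gives, in every dimension, an orthogonal $U$ with $\|a\|_1+\|U^Ta\|_1\gtrsim\sqrt d\,\|a\|$ for all $a$. Theorem 1(b) now yields the following.

**Corollary 2.** *For a Kashin pair of bases, if $c_0\Lambda^6m\le d\le m\sqrt n$, then*
$$R_{\rm ada}(n,m)\gtrsim\frac{\sqrt d}{\Lambda^3m\sqrt n}.$$

Comparison with (1) shows that data-awareness gains a factor $\widetilde\Theta(\sqrt d)$ at polylogarithmic budgets.

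The corollary also shows that Theorem 3 is tight. Given $N$ and $m$, take $d=\lfloor m\sqrt N\rfloor$ and $\Lambda=\log(3Nd)$, and assume $\sqrt N\ge2c_0\Lambda^6$. Then $R_{\rm ada}(N,m)\gtrsim\Lambda^{-3}(m\sqrt N)^{-1/2}$. Matching (1) up to a constant requires
$$m\sqrt N\gtrsim nb/\Lambda^7 .$$

## 5. Conclusion

With many vectors and small budgets, weighted sampling in a suitable dictionary is nearly optimal on every symmetric convex class. The value of data-awareness is the freedom to choose coefficients nonlinearly, and giving it up costs at most a square in the number of vectors. It remains open to determine the exact dependence on $m$ for each class and to find good dictionaries efficiently.

## Appendix

By scaling, assume $\tau=1$, and write $\gamma=\varphi_{\rm lin}(K)$. We use three known facts.

**(F1)** There is a basis $b_1,\dots,b_d\in K$ in which every $x\in K$ has coefficients in $[-1,1]$. This is Auerbach's lemma, obtained by maximizing the determinant.

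**(F2)** For all $k,M$, there are a matrix with $O(k\log 2M)$ rows and a decoder that recover every $z\in\mathbb R^M$ with $\ell_1$ error $O(\sigma_k(z))$. Here $\sigma_k(z)$ is the $\ell_1$ distance from $z$ to the $k$-sparse vectors (Cohen et al., 2009).

**(F3)** For independent centered $d\times d$ matrices $Z_i$, put $\nu=\max\{\|\sum\mathbb EZ_iZ_i^T\|,\|\sum\mathbb EZ_i^TZ_i\|\}$. Then (Tropp, 2016)
$$\mathbb E\Big\|\sum Z_i\Big\|^2\lesssim\nu\log(2d)+\log^2(2d)\,\mathbb E\max_i\|Z_i\|^2.$$

### A. Upper Bounds

**Lemma 1.** *There are $D,A$ with $DA=I$, at most $d^5+d$ dictionary columns, and $\max_K\|Ax\|_1\le8\gamma$.*

*Proof.* Start from $I=\sum_rv_ra_r^T$ with $\|v_r\|\le1$ and $\max_K\sum_r|\langle a_r,x\rangle|\le2\gamma$. Let $\omega_r=\sum_j|\langle a_r,b_j\rangle|$ and $\Omega=\sum_r\omega_r\le2d\gamma$.

Sample $M_0=d^5$ terms independently with probabilities $\omega_r/\Omega$. Rescale each sampled $a_r$ to $\tilde a=\Omega a_r/(M_0\omega_r)$, so that $|\langle\tilde a,b_j\rangle|\le\Omega/M_0$. The sum $T$ of the sampled terms has mean $I$. By (F1),
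$$\mathbb E\max_K\|(I-T)x\|_1\le\sqrt d\sum_j\mathbb E\|(I-T)b_j\|\le d^{3/2}\Omega/\sqrt{M_0}\le2\gamma.$$
Symmetrization, contraction and (F1) give
$$\mathbb E\max_K\sum|\langle\tilde a,x\rangle|\le2\gamma+2d\,\Omega/\sqrt{M_0}\le6\gamma.$$
Fix an outcome where the two maxima sum to at most $8\gamma$. Append the rows of $I-T$, with the standard basis as their dictionary columns. ∎

**Lemma 2.** *With $D,A$ from Lemma 1, $O(\Lambda^3)$ oblivious measurements of $x\in K$ yield a draw of norm $O(\Lambda^2\gamma)$ whose mean is within $1/(nd)$ of $x$.*

*Proof.* Let $z=Ax\in\mathbb R^M$, $\Gamma=8\gamma$, $L=\lceil\log_2M\rceil$ and $k=\lceil c_1\Lambda\rceil$ for a large constant $c_1$. Let $S_0$ contain all $M$ indices, and let $S_\ell$ retain each element of $S_{\ell-1}$ independently with probability $1/2$.

Apply (F2) to each restriction $z_{S_\ell}$. Restrict the output to $S_\ell$, call it $r_\ell$, and put $\eta_\ell=r_\ell-z_{S_\ell}$. Define
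$$\hat z=r_0+\sum_{\ell=1}^L2^\ell\big(r_\ell-(r_{\ell-1})_{S_\ell}\big)=z+\eta_0+\sum_{\ell=1}^L2^\ell\big(\eta_\ell-(\eta_{\ell-1})_{S_\ell}\big).$$
The expectation telescopes to $z+2^L\mathbb E\eta_L$. Also $\|\hat z\|_1\lesssim M\Gamma$ always.

A sum of independent $[0,1]$ variables with total mean at most one exceeds $k$ with probability at most $2^{-k}$. At most $2^\ell$ entries of $z$ exceed $2^{-\ell}\Gamma$ in magnitude. Apply the tail bound to the number of these entries in $S_\ell$, and to the rescaled mass of the other entries in $S_\ell$. This gives $\sigma_k(z_{S_\ell})\le k2^{-\ell}\Gamma$ except with probability $2^{1-k}$. Similarly $|S_L|\le k$, and hence $\eta_L=0$, except with probability $2^{-k}$.

Outside these events, $\|\hat z\|_1\lesssim kL\Gamma$. Output $D\hat z$ if this bound holds, and zero otherwise. The bias is $O(ML\Gamma2^{-k})\le1/(nd)$. ∎

**Lemma 3.** *If draws have norm at most $\rho$ and bias at most $\beta\le1$, Algorithm 1 has risk $O(\Lambda^3\sqrt{V/n}+\beta)$. The factor $\Lambda^3$ can be omitted if $V\le1$.*

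*Proof.* Returning zero in Step 4 never increases the error, and it keeps the error at most 3. This settles $V\ge n$. Before that replacement, the bias of $C_e$ given $P$ is at most $3\beta$. If $V\le1$, each $y_iy_i'^T$ has Frobenius variance at most $8V+V^2$, which settles that case.

Now let $1<V<n$. By bounded differences, $(\mathbb E\|y_i\|^p)^{1/p}\lesssim\sqrt{pV}$ for $p\ge2$. Put
$$W=\frac1n\sum_i\mathbb Ey_iy_i^T,\qquad \hat W=\frac1n\sum_i y_i''y_i''^T,\qquad \tilde y_i=(W+I)^{-1/2}y_i''.$$
Then $\operatorname{tr}W\le5V$. Apply (F3) to the centered matrices $\tilde y_i\tilde y_i^T$. Splitting at $\|y_i''\|^2=c_0\Lambda V$ gives $\nu\lesssim n\Lambda V$, and the expected squared maximum is $O(\Lambda^2V^2)$. By Markov's inequality,
$$-\tfrac12(W+I)\preceq\hat W-W\preceq\tfrac12(W+I)$$
except with probability $O(\Lambda^4V/n)$. The exceptional event contributes the same order to the squared risk.

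When the display holds, all eigenvalues of $\hat W$ after the first $\lceil V\rceil$ are at most 8, and $W\preceq2\hat W+I$. Hence $(I-P)W(I-P)\preceq17I$. Condition on such a $P$. Since $\|\mathbb Eg_ig_i^T\|\lesssim1$ and $P$ has rank at most $2V$,
$$\Big\|\frac1n\sum_i\mathbb E\hat x_i\hat x_i^T\Big\|\lesssim1,\qquad(\mathbb E\|\hat x_i\|^p)^{1/p}\lesssim p\sqrt V.$$
For the centered matrices $\hat x_i\hat x_i'^T$, independence gives $\nu\lesssim nV$, and the expected squared maximum is $O(\Lambda^4V^2)$. By (F3), the squared error is $O(\Lambda^6V/n+\beta^2)$. ∎

**Proof of Theorems 1(a) and 2(a).** For the first, apply Lemmas 2 and 3 with $q$ of order $m/\Lambda^3$. For the second, choose a dictionary with $\Gamma=2\varphi_M(K)$. A draw is unbiased and costs $\lceil\log_2(2M+1)\rceil$ bits, so take $q$ of order $b/\log(2M)$. ∎

### B. Lower Bounds

Fix $x_0\in K$ with $\|x_0\|=1$. For $\kappa\in\{0,1\}$ define
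$$f_\kappa(y)=\tfrac3{16}\big(y+x_0\langle y,x_0\rangle\big)+\tfrac\kappa{16}\,y\langle y,x_0\rangle .$$
If $x=\frac34x_0+\frac14y$, then $xx^Tx_0=\frac9{16}x_0+f_1(y)$. The map $y\mapsto y\langle y,x_0\rangle$ is 2-Lipschitz on $K$, so
$$\|f_\kappa(y)-f_\kappa(y')\|\ge\|y-y'\|/16\qquad(y,y'\in K).\tag{3}$$

**Lemma 4.** *For $\theta\in[-\alpha,\alpha]^d$, let $y_1,\dots,y_n$ be i.i.d. with mean $H\theta\in K$ and second moment $W+\kappa(H\theta)(H\theta)^T$, where $H,W,\kappa$ are fixed. Run a scheme of risk $\epsilon$ on $x_i=\frac34x_0+\frac14y_i$, extending it arbitrarily outside $K$. Suppose that for every $\theta$:*

- *$\mathbb P(\text{some }y_i\notin K)\le\zeta^2$ and $\mathbb E\|(C-\mathbb EC)x_0\|^2\le\zeta^2$;*
- *the output is a function of observations whose likelihood is smooth in $\theta$ and whose Fisher information has trace at most $F$.*

*Then $\epsilon+\zeta\gtrsim\operatorname{tr}H/\sqrt{F+d/\alpha^2}$.*

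*Proof.* The vector $\mathbb E[C]x_0$ equals a known vector plus $f_\kappa(H\theta)$. Subtract that known vector from $C_ex_0$, and choose $\hat y\in K$ with $f_\kappa(\hat y)$ closest to the result. By (3),
$$\|\hat y-H\theta\|\le\min\{2,\ 32\|(C_e-\mathbb EC)x_0\|\}.$$
Thus $\mathbb E\|\hat y-H\theta\|^2\lesssim\epsilon^2+\zeta^2$.

Give the coordinates of $\theta$ independent densities $\alpha^{-1}\cos^2(\pi\theta_j/2\alpha)$, each with Fisher information $\pi^2/\alpha^2$. Let $G$ be the gradient in $\theta$ of the joint log density of $\theta$ and the observations. Then $\mathbb E\|G\|^2\le F+\pi^2d/\alpha^2$, and integration by parts gives $\mathbb E\langle\hat y-H\theta,G\rangle=\operatorname{tr}H$. Apply Cauchy–Schwarz. ∎

**Lemma 5.** *There are a probability measure $\mu$ on $K$ and a matrix $S$ with $\operatorname{tr}S\ge\gamma$ such that*
$$\|Sa\|\le\mathbb E_{h\sim\mu}|\langle a,h\rangle|\qquad\text{for all }a.\tag{4}$$

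*Proof.* Consider the functions $x\mapsto\sum_r\|v_r\||\langle a_r,x\rangle|$ on $K$, over all finite decompositions $I=\sum_rv_ra_r^T$. They form a convex set, disjoint from the open convex set of continuous functions with maximum below $\gamma$. Separation gives a probability measure $\mu$ under which each of them has mean at least $\gamma$.

The formula
$$p(T)=\inf\Big\{\sum_r\|v_r\|\,\mathbb E_\mu|\langle a_r,h\rangle|:\ T=\sum_rv_ra_r^T\Big\}$$
therefore defines a seminorm with $p(I)\ge\gamma$. By Hahn–Banach, some $S$ satisfies $\operatorname{tr}S=p(I)$ and $\operatorname{tr}(S^TT)\le p(T)$ for all $T$. Taking $T=va^T$ gives (4). ∎

#### Proof of Theorem 1(b)

*Step 1: the distribution.* Take $\mu,S$ from Lemma 5. Set
$$\Delta=(10nd)^3,\quad L=\lceil\log_2\Delta\rceil+1,\quad t_0=\lceil c_0m\Lambda\rceil,\quad\mathcal T=\{2^\ell t_0:0\le\ell<L\}.$$
For $\theta\in[-\alpha,\alpha]^d$ with $\alpha=1/(2\sqrt d)$, let the $y_i$ be independent copies of $y=S^T\theta+w$, where
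$$w=\frac{\sqrt d}{\Delta}\sum_{j=1}^dg_jb_j+\sum_{t\in\mathcal T}\frac1{8Lt}\sum_{l=1}^tg_{t,l}h_{t,l}.$$
The coefficients $g$ are standard normal, the *atoms* $h_{t,l}$ have law $\mu$, and all are independent.

By (4), $\langle a,S^T\theta\rangle\le\frac12\max_{x\in K}\langle a,x\rangle$ for every $a$. Hence $S^T\theta\in K/2$. Gaussian concentration gives $\sum_l|g_{t,l}|\le2t$ except with probability $e^{-t/2}$, and on these events the double sum lies in $K/4$. The first sum lies in $K/4$ unless $\sum_j|g_j|>\Delta/(4\sqrt d)$. Altogether,
$$\mathbb P(y\notin K)\le\Delta^{-2}.$$

Given the atoms, $w\sim\mathcal N(0,\Sigma)$ with $\operatorname{tr}\Sigma\lesssim1/m$. Hence $\mathbb E\|w\|^2+\mathbb E\|w\|^4\lesssim1/m$. The first hypothesis of Lemma 4 therefore holds with $H=S^T$, $\kappa=1$ and $\zeta\lesssim1/\sqrt{nm}$.

Let $\Sigma_0\preceq\Sigma$ be the covariance of the first sum in $w$. By (F1), $\|\Sigma_0^{-1/2}h\|\le\Delta$ on $K$. For $Q\in\mathbb R^{m\times d}$ with $Q\Sigma_0Q^T=I$, define
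$$|h|_Q=\|(Q\Sigma Q^T)^{-1/2}Qh\|.$$
This seminorm depends on the atoms and is at most $\Delta$ on $K$.

*Step 2: fixed measurements.* Call $Q$ *bad* for the atoms if, for some $t\in\mathcal T$,
$$\mu\{h:|h|_Q>8Lt\}>t_0/t.$$
We claim that each fixed $Q$ is bad with probability at most $Lt_*^{2m}e^{-t_0/2}$, where $t_*=\max\mathcal T$.

Fix $t$, and put $z(h)=Qh/(8Lt)$ and $z_l=z(h_{t,l})$. For a set $J$ of $2m$ indices, let
$$M_J=I+\sum_{l\in J}z_lz_l^T\preceq Q\Sigma Q^T,\qquad E_J=\{h:z(h)^TM_J^{-1}z(h)\le1\}.$$
On $E_J$ we have $|h|_Q\le8Lt$.

Choose $J$ to maximize $\det M_J$, and write $\lambda_l=z_l^TM_J^{-1}z_l$. Since $\sum_{l\in J}\lambda_l\le m$, some $l\in J$ has $\lambda_l\le1/2$. Replacing it by $j\notin J$ multiplies the determinant by
$$(1+\lambda_j)(1-\lambda_l)+(z_j^TM_J^{-1}z_l)^2\ge(1+\lambda_j)/2.$$
Maximality forces $\lambda_j\le1$. So $E_J$ contains all the other $t-2m$ atoms of this scale.

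For a fixed $J$, those other atoms are independent of $E_J$. The probability that they all lie in $E_J$ while $\mu(E_J^c)>t_0/t$ is at most $(1-t_0/t)^{t-2m}\le e^{-t_0/2}$. A union bound over $J$ and $t$ proves the claim.

Since $\Delta\le8Lt_*$, summing over dyadic ranges shows that any $Q$ that is not bad satisfies
$$\mathbb E_\mu|h|_Q\le8Lt_0+\sum_{t\in\mathcal T}16Lt\cdot\frac{t_0}t\lesssim m\Lambda^3.\tag{5}$$

*Step 3: adaptive measurements.* A query to $x_i$ is equivalent to a query to $y_i$. By orthogonalizing and padding, assume that the queries to $y_i$ are the rows of a matrix $Q_i\in\mathbb R^{m\times d}$ with $Q_i\Sigma_0Q_i^T=I$.

Fix $\theta$, the seed and all other vectors. Then $Q_i=Q(o)$ is a fixed function of the answers $o\in\mathbb R^m$ received from $y_i$. Given the atoms of $y_i$ and the earlier answers, each answer is Gaussian with variance at least one, because $Q_i\Sigma Q_i^T\succeq I$. Thus the density of $o$ given the atoms is at most one. If $y_i\in K$, then $o\in[-\Delta,\Delta]^m$. By Fubini's theorem and Step 2,
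$$\mathbb P(Q_i\text{ is bad})\le\Delta^{-2}+(2\Delta)^mLt_*^{2m}e^{-t_0/2}\le2\Delta^{-2}.$$
The last inequality holds for large $c_0$, since $\log t_*=O(\Lambda+\log c_0)$. Using (5) when $Q_i$ is not bad, and the bound $\Delta$ otherwise, we obtain
$$\mathbb E\big(\mathbb E_\mu|h|_{Q_i}\big)^2\lesssim m^2\Lambda^6.\tag{6}$$

*Step 4: Fisher information.* Include the seed and all atoms in the observations. Their laws do not depend on $\theta$. Orthonormalize the queries to $y_i$, in order, with respect to its conditional covariance $\Sigma$, obtaining $a_{i1},\dots,a_{im}$. Given the past, each transformed answer has law $\mathcal N(\langle Sa_{ir},\theta\rangle,1)$. The trace of the Fisher information is therefore $\mathbb E\sum_{i,r}\|Sa_{ir}\|^2$.

We have $\sum_r\langle a_{ir},h\rangle^2=|h|_{Q_i}^2$. By (4) and Minkowski's inequality,
$$\sum_r\|Sa_{ir}\|^2\le\sum_r\big(\mathbb E_\mu|\langle a_{ir},h\rangle|\big)^2\le\big(\mathbb E_\mu|h|_{Q_i}\big)^2.$$
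By (6), $F\lesssim nm^2\Lambda^6$. Since $d/\alpha^2=4d^2$ and $\operatorname{tr}H\ge\gamma$, Lemma 4 completes the proof. ∎

#### Proof of Theorem 2(b)

Let $\psi=\varphi_M(K)$. We may assume $\psi\ge4$, as otherwise the additive term suffices. Let $\mathcal U$ consist of the vectors $u\in[-1,1]^d$ whose entries are multiples of $1/d$ and for which some $h(u)\in K$ has $\langle u,h(u)\rangle\ge\psi/4$. Then $|\mathcal U|\le(2d+1)^d$.

*Step 1: a measure with light tails.* Take any set $\mathcal V$ of at most $M-d$ vectors in the unit ball, and add the standard basis to it. By the definition of $\psi$, the symmetric convex hull of these vectors, scaled by $\psi/2$, does not contain $K$. Separation gives $u\in[-1,1]^d$ with $|\langle u,v\rangle|\le1$ on $\mathcal V$ and $\max_K\langle u,x\rangle\ge\psi/2$. Rounding moves $u$ by at most one in Euclidean norm. So some $u\in\mathcal U$ has $|\langle u,v\rangle|\le2$ for all $v\in\mathcal V$.

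It follows that there is a probability measure $\mu$ on $\mathcal U$ with
$$\mu\{u:|\langle u,v\rangle|>2\}\le2^{-b}/d\qquad\text{whenever }\|v\|\le1.\tag{7}$$
Otherwise, the finite minimax theorem gives a distribution of $v$ under which each $u\in\mathcal U$ has $|\langle u,v\rangle|>2$ with probability above $2^{-b}/d$. With positive probability, $2^{b+1}d^3\le M-d$ independent samples would then cover every $u\in\mathcal U$. This contradicts the preceding paragraph.

*Step 2: the distribution.* Let $\alpha=1/(2d)$. Draw $u\sim\mu$, then a sign $s$ with probability $(1+s\langle\theta,u\rangle)/2$, and set $y=s\,h(u)$. In Lemma 4 we have $\kappa=0$, $\zeta=1/\sqrt n$ and $H=\mathbb E_\mu h(u)u^T$, so $\operatorname{tr}H\ge\psi/4$.

The score of $(s,u)$ is $\chi=su/(1+s\langle\theta,u\rangle)$, whose denominator is at least $1/2$. By Jensen's inequality and (7), every event $E$ of positive probability satisfies
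$$\|\mathbb E[\chi\mid E]\|^2\le4\sup_{\|v\|=1}\mathbb E[\langle u,v\rangle^2\mid E]\le16+\frac{4\cdot2^{-b}}{\mathbb P(E)}.\tag{8}$$

*Step 3: Fisher information.* Fix the seed. The inputs producing a transcript $T$ form a product set $\prod_iE_i(T)$, so the sites' samples are independent given $T$. The score of $T$ is $\sum_i\mathbb E[\chi_i\mid E_i(T)]$. By conditional independence, the expected inner product of two distinct summands equals $\mathbb E\langle\chi_i,\chi_j\rangle=0$.

With the other inputs fixed, the sets $E_i(T)$ partition site $i$'s samples into at most $2^b$ cells. By (8), each summand has second moment at most 20. Thus $F\le20n$. Since $d/\alpha^2=4d^3$, Lemma 4 completes the proof. ∎

### C. Proof of Theorem 3

Fix a protocol for $n$ vectors with risk at most $\epsilon$, where $\epsilon>R_{\rm bit}(n,b)$. We may assume its outputs are symmetric. Put
$$B=nb,\qquad p=\lfloor m/12\rfloor\ge6b,\qquad k=\lceil6B/p\rceil.$$
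The hypotheses give $k\le n$ and $k\lesssim\sqrt N$.

*Step 1: the protocol forces a small net.* Suppose $K$ contains an $r$-separated set of at least $2^{6B/k}$ points. Split the $n$ sites into $k$ groups of size at least $n/(2k)$. Give every site in group $j$ the vector $\frac34x_0+\frac14Y_j$, where the $Y_j$ are independent and uniform on the separated set. Fix a seed with mean squared error at most $\epsilon^2$.

The transcript $T$ has entropy at most $B$ bits, so at least $k/2$ groups have $I(Y_j;T)\le2B/k$. For these groups, Fano's inequality shows that any guess of $Y_j$ fails with probability at least $1/2$. By (3),
$$\mathbb E\big\|f_1(Y_j)-\mathbb E[f_1(Y_j)\mid T]\big\|^2\ge\tfrac12(r/32)^2.$$
The $Y_j$ are independent given $T$, so their contributions to the conditional variance of $Cx_0$ add. Hence
$$\epsilon^2\ge\frac k2\cdot\frac1{4k^2}\cdot\frac12\Big(\frac r{32}\Big)^2,$$
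that is, $r\le128\epsilon\sqrt k$. Now set $r=129\epsilon\sqrt k$. A maximal $r$-separated set $\mathcal S\subset K$ is then an $r$-net with at most $2^{6B/k}\le2^p$ points.

*Step 2: coarse recovery.* Measure each of the $N$ vectors with three independent Gaussian matrices $G_i,G_i',G_i''$, each having $4p$ rows. Let $c_i\in\mathcal S$ minimize $\|G_i(x_i-c)\|$, and put $\eta_i=x_i-c_i$. If $c^*$ is a nearest net point to $x_i$, then
$$\|\eta_i\|\le\|G_i(x_i-c^*)\|\max_{c\in\mathcal S\setminus\{x_i\}}\frac{\|x_i-c\|}{\|G_i(x_i-c)\|}.$$
A chi-square variable $Z$ with $4p$ degrees of freedom has $\mathbb EZ^p\le(6p)^p$ and $\mathbb EZ^{-p}\le(2p)^{-p}$. Cauchy–Schwarz, with the maximum bounded by a sum, gives $\mathbb E\|\eta_i\|^p\le(\sqrt6\,r)^p$. Thus
$$\mathbb E\|\eta_i\|^4\lesssim r^4,\qquad\|\eta_i\|\le2.\tag{9}$$

*Step 3: a list of candidates.* The center draws $n$ independent uniform indices $i_1,\dots,i_n\le N$ and a seed for the protocol. It cannot run the protocol, but it can list its at most $2^B$ possible outputs $O$. Let $\mathcal C$ consist of the matrices
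$$O+\frac1N\sum_{i=1}^Nc_ic_i^T-\frac1n\sum_{l=1}^nc_{i_l}c_{i_l}^T .$$
Let $C^*\in\mathcal C$ correspond to the output that the protocol would produce on $x_{i_1},\dots,x_{i_n}$. Then $C^*-C$ is the protocol's error plus the error of subsampling the matrices $x_ix_i^T-c_ic_i^T$. These matrices have Frobenius norm at most $2\|\eta_i\|$. Therefore
$$\mathbb E\|C^*-C\|^2\lesssim\epsilon^2+r^2/n\lesssim\epsilon^2.\tag{10}$$

For each pair of candidates, choose a unit eigenvector attaining the spectral norm of their difference. Call the set of these vectors $\mathcal U$, so $|\mathcal U|\le4^B$. Write $|Y|_{\mathcal U}=\max_{u\in\mathcal U}|u^TYu|$.

*Step 4: testing the candidates.* The center computes $x_i'=c_i+G_i'^TG_i'\eta_i/(4p)$, defines $x_i''$ in the same way from $G_i''$, and forms $C_0=\frac1N\sum_ix_i'x_i''^T$. We claim that
$$\mathbb E|C_0-C|_{\mathcal U}^2\lesssim\epsilon^2.\tag{11}$$

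By rotation invariance, $x_i'=\bar x_i'+\beta_i'\xi_i'$, where
$$\bar x_i'=x_i+\Big(\frac{Z_i'}{4p}-1\Big)\eta_i,\qquad\beta_i'=\frac{\sqrt{Z_i'}\,\|\eta_i\|}{4p}.$$
Given $\eta_i$, the variable $Z_i'$ is chi-square with $4p$ degrees of freedom, and $\xi_i'$ is an independent standard Gaussian vector on $\eta_i^\perp$. Decompose $x_i''$ likewise. The matrix $\frac1N\sum_i\bar x_i'\bar x_i''^T$ has mean $C$ and Frobenius variance $O(r^2/N)$.

The rest of $u^T(C_0-C)u$ equals $\Xi(u)/N$, where
$$\Xi(u)=\sum_i\Big(\beta_i''\langle u,\bar x_i'\rangle\langle u,\xi_i''\rangle+\beta_i'\langle u,\bar x_i''\rangle\langle u,\xi_i'\rangle+\beta_i'\beta_i''\langle u,\xi_i'\rangle\langle u,\xi_i''\rangle\Big).$$
Condition on $\mathcal U$ and on all $\eta_i,Z_i',Z_i''$. The first two kinds of terms are Gaussian, and the third are products of independent Gaussians. Bernstein's inequality and a union bound show that the conditional mean of $\max_{\mathcal U}\Xi^2$ is
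$$O\big(B\sigma^2+B^2\max_i(\beta_i'\beta_i'')^2\big),\qquad
\sigma^2=\sum_i\big(\beta_i''^2\|\bar x_i'\|^2+\beta_i'^2\|\bar x_i''\|^2+\beta_i'^2\beta_i''^2\big).$$
By (9), $\mathbb E\sigma^2\lesssim Nr^2/p$ and
$$\mathbb E\max_i(\beta_i'\beta_i'')^2\le\Big(\sum_i\mathbb E(\beta_i'\beta_i'')^4\Big)^{1/2}\lesssim\sqrt N\,r^2/p^2.$$
Since $B/p\le k\lesssim\sqrt N$ and $r^2\lesssim\epsilon^2k$,
$$\mathbb E|C_0-C|_{\mathcal U}^2\lesssim\epsilon^2\Big(\frac kN+\frac{k^2}N+\frac{k^3}{N^{3/2}}\Big)\lesssim\epsilon^2,$$
which proves (11).

*Step 5: selection.* Return the candidate $C_e\in\mathcal C$ minimizing $|C_e-C_0|_{\mathcal U}$. By the choice of $\mathcal U$,
$$\|C_e-C^*\|=|C_e-C^*|_{\mathcal U}\le2|C^*-C_0|_{\mathcal U}\le2\|C^*-C\|+2|C-C_0|_{\mathcal U}.$$
By (10) and (11), $\mathbb E\|C_e-C\|^2\lesssim\epsilon^2$. Letting $\epsilon$ decrease to $R_{\rm bit}(n,b)$ proves the theorem. ∎
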